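# Max-Functionality of Optimal Transport Sensitivity Indices Via a Random Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the max-functionality theorem of Borgonovo, Figalli, Plischke and Savaré. Consider a continuous cost that vanishes exactly on the diagonal and has finite mean on two independent copies of the output. The theorem says that the optimal transport sensitivity measure equals this mean if and only if the output is a function of the available information on the input. Our proof uses one explicit transport plan and covers the classical and entropic formulations at once. It needs neither cyclical monotonicity, nor its entropic counterpart, nor Jensen's inequality for functionals of measures. For the quadratic cost, the same plan bounds the mean prediction error in terms of the distance of the measure from its maximum.

**Keywords.** Sensitivity Analysis, Measures of Association, Entropic Optimal Transport

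## 1. Introduction

An analyst who ranks the inputs of a simulator with an importance measure needs to know what the ends of its scale mean. The top should be reserved for an input that determines the output, a requirement known as max-functionality.

Borgonovo et al. (2024) establish this property for sensitivity measures built on optimal transport (OT). They allow any continuous cost that vanishes exactly on the diagonal and has finite mean on two independent copies of the output. Their Theorem 5 treats the classical formulation and their Theorem 11 the entropic one. The difficult implication is that a maximal value forces functional dependence. It amounts to showing that the independent coupling of the marginal and a conditional law of the output can be improved, unless the conditional law is a point mass. Their proof, like the earlier one of Wiesel (2022) for metric costs, obtains this from structure theorems for optimal plans.

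We write down a better plan instead. Draw two points from each of the two laws. There are two ways of pairing them, and we choose between them with a coin slightly biased toward the cheaper one. By symmetry the marginals are preserved. The saving in cost is linear in the bias, while the entropy is at most quadratic. Thus, if the two pairings differ in cost with positive probability, a small bias beats independence, whatever the regularization parameter.

This proves the theorem under its original assumptions. The whole argument consists of the first two proofs in Appendix A. As a by-product, we obtain a quantitative version for the quadratic cost. Theorem 11 of Borgonovo et al. (2024) also asserts monotonicity and continuity under refinement of information. We prove these too, so that its entire statement is covered, but we claim no novelty for that part.

## 2. Background

Section 2.1 fixes the transport notation. Section 2.2 reviews earlier proofs and the ideas we borrow.

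### 2.1. Classical and Entropic Optimal Transport

Let $\mathsf Y$ be a Polish space, for instance a closed subset of $\mathbb R^n$. Let $\mathscr P(\mathsf Y)$ be the set of its Borel probability measures, with the weak topology. Unless stated otherwise, the cost satisfies

$$\mathsf k:\mathsf Y\times\mathsf Y\to[0,+\infty]\ \text{ is continuous},\qquad \mathsf k(y,z)=0\iff y=z. \tag{1}$$

It need not be symmetric or finite. For $\nu,\rho\in\mathscr P(\mathsf Y)$, let $\Pi(\nu,\rho)$ be the set of plans with marginals $\nu$ and $\rho$, and write $\mathcal K(\pi)=\int\mathsf k\,\mathrm d\pi$. For $\varepsilon\ge0$, put

$$K_\varepsilon(\nu,\rho)=\inf_{\pi\in\Pi(\nu,\rho)}\big\{\mathcal K(\pi)+\varepsilon\,\mathrm{KL}(\pi|\nu\times\rho)\big\}. \tag{2}$$

Here $\mathrm{KL}(\pi|\vartheta)=\int r\log r\,\mathrm d\vartheta$ if $\pi$ has density $r$ with respect to $\vartheta$, and $\mathrm{KL}(\pi|\vartheta)=+\infty$ if it has none. For $\varepsilon=0$ the entropy term is dropped, and $K=K_0$ is the Kantorovich cost. For $\varepsilon>0$, (2) is the entropic problem popularized by Cuturi (2013).

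### 2.2. Max-Functionality in Global Sensitivity Analysis

Max-functionality has its origin in the postulates of Rényi (1959) and is central to the work of Chatterjee (2021). Wiesel (2022, Theorem 2.2) proves it for the Wasserstein correlation, where the cost is a metric and $\varepsilon=0$, and notes the extension to powers of a metric. His argument applies to the product plan the theorem that optimal plans are cyclically monotone. Nies et al. (2021) place this coefficient within a family of transport correlations. Catalano and Lavenant (2025) survey the area.

Borgonovo et al. (2024) proceed in two stages. They first prove that $K_\varepsilon(\nu,\cdot)$ is strictly convex between two Dirac masses. This uses cyclical monotonicity when $\varepsilon=0$ and, in a separate lemma, cyclical invariance when $\varepsilon>0$ (see Bernton et al. 2022 for this notion). They then write a general conditional law as a mixture of two-point laws and apply Jensen's inequality on $\mathscr P(\mathsf Y)$. Borgonovo et al. (2025) develop the convexity approach for general measures of association.

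Our ingredients have precedents. Lowering a cost by exchanging partners is the idea behind cyclical monotonicity itself (Gangbo and McCann 1996). Averaging optimal matchings of small samples gives the minibatch plans of Fatras et al. (2020) and Pooladian et al. (2023). Our plan is a mixture of the product plan and the minibatch plan of size two. In work on flow matching, Chen and Levine (2026) show a strict decrease of an entropic batch cost from batch size one to batch size two. The balance between a first-order saving and a second-order entropy also underlies the expansion of (2) for large $\varepsilon$ (Peyré 2025, Proposition 8.16). Our contribution is to combine these ideas into one elementary inequality from which max-functionality follows directly.

## 3. Global Sensitivity Measures and the Random Exchange

Section 3.1 presents the main result, Section 3.2 treats information refinements, and Section 3.3 specializes to the quadratic cost. Proofs are collected in Appendix A.

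### 3.1. The Upper Bound and Its Equality Case

Let $X$ and $Y$ take values in Polish spaces $\mathsf X$ and $\mathsf Y$, with laws $\mu$ and $\nu$. A $\sigma$-algebra $\mathcal F\subset\mathscr B(\mathsf X)$ describes the available information on $X$. The conditional law $\nu_x=\nu_x^{\mathcal F}$ of $Y$ is an $\mathcal F$-measurable probability kernel such that

$$\mathbb E[\varphi(X,Y)]=\int_{\mathsf X}\int_{\mathsf Y}\varphi(x,y)\,\mathrm d\nu_x(y)\,\mathrm d\mu(x) \tag{3}$$

for all $\mathcal F\otimes\mathscr B(\mathsf Y)$-measurable $\varphi\ge0$.

**Definition 1** (Borgonovo et al. 2024). For $\varepsilon\ge0$, the OT-based sensitivity measure and its normalizing constant are

$$\xi^{K_\varepsilon}(Y,X|\mathcal F)=\int_{\mathsf X}K_\varepsilon(\nu,\nu_x)\,\mathrm d\mu(x),\qquad \mathbb M^K[Y]=\mathcal K(\nu\times\nu).$$

We omit $\mathcal F$ when it equals $\mathscr B(\mathsf X)$.

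The definition presupposes that the integrand is $\mathcal F$-measurable. This standard fact is recalled in Step 1 of the proof of Proposition 5, which uses none of our other results.

The following inequality measures how much the independent coupling can be improved. It requires no continuity.

**Lemma 2.** *Let $\nu,\rho\in\mathscr P(\mathsf Y)$, and let $\mathsf k\ge0$ be any Borel cost with $\mathcal K(\nu\times\rho)<\infty$. Take independent $U,U'\sim\nu$ and $V,V'\sim\rho$, and set*

$$\Delta=\mathsf k(U,V')+\mathsf k(U',V)-\mathsf k(U,V)-\mathsf k(U',V').$$

*Then, for all $\varepsilon\ge0$ and $t\in[0,1]$,*

$$K_\varepsilon(\nu,\rho)\le\mathcal K(\nu\times\rho)-\frac t4\,\mathbb E|\Delta|+\varepsilon t^2. \tag{4}$$

The variable $\Delta$ is the difference in cost between the two pairings of $U,U'$ with $V,V'$. The plan behind (4) selects the cheaper pairing with probability $(1+t)/2$, breaks ties fairly, and returns $U$ with its partner.

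**Theorem 3** (Borgonovo et al. 2024, Theorems 5 and 11). *Assume (1) and let $\varepsilon\ge0$. For all $X$, $Y$ and $\mathcal F$,*

$$\xi^{K}(Y,X|\mathcal F)\le\xi^{K_\varepsilon}(Y,X|\mathcal F)\le\mathbb M^K[Y]. \tag{5}$$

*If $\mathbb M^K[Y]<\infty$, then $\xi^{K_\varepsilon}(Y,X|\mathcal F)=\mathbb M^K[Y]$ if and only if $Y=f(X)$ almost surely for some $\mathcal F$-measurable $f:\mathsf X\to\mathsf Y$.*

Thus, when $0<\mathbb M^K[Y]<\infty$, the index $\xi^{K_\varepsilon}/\mathbb M^K[Y]$ equals one precisely when the available information leaves no uncertainty about the output.

**Remark 4.** Finiteness of $\mathbb M^K[Y]$ is a hypothesis of Theorem 5 in Borgonovo et al. (2024). It is not repeated in their Theorem 11, but it is assumed in their Lemma 10, on which that theorem rests. Appendix B shows that the equality case can fail without it. It can also fail if the cost is only lower semicontinuous.

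### 3.2. Information Refinements

The remaining clause of their Theorem 11 extends their Theorems 8 and 9 to the entropic formulation. It reads as follows.

**Proposition 5.** *Assume (1) and let $\varepsilon\ge0$.*

1. *If $\mathcal F'\subset\mathcal F$, then $\xi^{K_\varepsilon}(Y,X|\mathcal F')\le\xi^{K_\varepsilon}(Y,X|\mathcal F)$.*
2. *If $g$ is a Borel map from $\mathsf X$ to a Polish space, then $\xi^{K_\varepsilon}(Y,g(X))=\xi^{K_\varepsilon}(Y,X|\sigma(g))\le\xi^{K_\varepsilon}(Y,X)$. Equality holds if $g$ is injective on a Borel set of full $\mu$-measure.*
3. *If the $\sigma$-algebras $\mathcal F_n$ increase and generate $\mathcal F$, then $\xi^{K_\varepsilon}(Y,X|\mathcal F_n)\uparrow\xi^{K_\varepsilon}(Y,X|\mathcal F)$.*

These three properties are not used in the proof of Theorem 3.

### 3.3. Indices Close to Their Maximum

Since (4) is quantitative, it also gives information when the maximum is nearly attained.

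**Corollary 6.** *Let $Y$ be a nonconstant, square-integrable random vector in $\mathbb R^n$, let $\mathsf k(y,z)=\|y-z\|^2$, and let $\varepsilon\ge0$. Let $L$ be the linear span of $\operatorname{supp}\nu-\operatorname{supp}\nu$, and let $Y'$ be an independent copy of $Y$. Set*

$$\gamma=\min_{e\in L,\ \|e\|=1}\mathbb E|\langle Y-Y',e\rangle|,\qquad \eta=\mathbb M^K[Y]-\xi^{K_\varepsilon}(Y,X|\mathcal F).$$

*Then $\gamma>0$ and*

$$\mathbb E\big\|Y-\mathbb E[Y\,|\,X^{-1}\mathcal F]\big\|\le\frac{2\eta+4\sqrt{\varepsilon\eta}}{\gamma}. \tag{6}$$

The constant $\gamma$ depends only on the law of the output, so it is the same for all inputs of a model.

## 4. Conclusions

For costs satisfying (1) with $\mathbb M^K[Y]<\infty$, max-functionality follows from testing problem (2) on one explicit family of plans. Lemma 2 replaces the two strict convexity lemmas, the two structure theorems behind them, the decomposition into two-point laws, and Jensen's inequality on $\mathscr P(\mathsf Y)$. The entropic formulation adds only the estimate $r\log r\le r(r-1)$. We have not tried to optimize the constants in (6).

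## A. Proofs

**Proof of Lemma 2.** The four terms of $\Delta$ are integrable. Let $S=\operatorname{sgn}\Delta$, with $\operatorname{sgn}0=0$. Exchanging $U$ with $U'$, or $V$ with $V'$, preserves the joint law and changes the sign of $S$. Hence

$$\mathbb E[S|U]=\mathbb E[S|V]=0,\qquad \mathbb E|\Delta|=\mathbb E[S\Delta]=-4\,\mathbb E[S\,\mathsf k(U,V)], \tag{7}$$

where the last equality holds because the exchanges turn each of the four terms of $S\Delta$ into $-S\,\mathsf k(U,V)$.

Write $\mathbb E[S|U,V]=h(U,V)$ with $|h|\le1$, and let $\pi$ have density $1+th\ge0$ with respect to $\nu\times\rho$. By (7), $\pi\in\Pi(\nu,\rho)$ and

$$\mathcal K(\pi)=\mathcal K(\nu\times\rho)-\frac t4\,\mathbb E|\Delta|.$$

Since $r\log r\le r(r-1)$ for $r\ge0$ and $h$ has mean zero,

$$\mathrm{KL}(\pi|\nu\times\rho)\le\int(1+th)\,th\;\mathrm d(\nu\times\rho)\le t^2.$$

Using $\pi$ in (2) gives (4). □

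**Proof of Theorem 3.** The entropy is nonnegative and vanishes on the product plan, so

$$K(\nu,\nu_x)\le K_\varepsilon(\nu,\nu_x)\le\mathcal K(\nu\times\nu_x). \tag{8}$$

By (3), the right-hand side has $\mu$-integral $\mathbb M^K[Y]$. This proves (5).

If $Y=f(X)$ with $f$ $\mathcal F$-measurable, then (3) with $\varphi=\mathbb 1_{\{y=f(x)\}}$ gives $\nu_x=\delta_{f(x)}$ for $\mu$-a.e. $x$. The product is then the only plan, so equality holds in (8) and in (5).

Conversely, suppose $\xi^{K_\varepsilon}(Y,X|\mathcal F)=\mathbb M^K[Y]<\infty$. By (8) and (3), there is a set $E\in\mathcal F$ of full measure on which

$$K_\varepsilon(\nu,\nu_x)=\mathcal K(\nu\times\nu_x)<\infty\qquad\text{and}\qquad\nu_x(\operatorname{supp}\nu)=1.$$

Fix $x\in E$. Lemma 2 with $\rho=\nu_x$ gives $\mathbb E|\Delta|\le4\varepsilon t$ for all $t\in(0,1]$, so $\Delta=0$ almost surely.

Suppose that $\operatorname{supp}\nu_x$ contains two points $a\ne b$. Both lie in $\operatorname{supp}\nu$, so $(a,b,a,b)$ is in the support of the law of $(U,U',V,V')$. By (1), the set

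$$\{(u,u',v,v'):\ \mathsf k(u,v')+\mathsf k(u',v)>\mathsf k(u,v)+\mathsf k(u',v')\}$$

is open and contains this point. Then $\mathbb P(\Delta>0)>0$, a contradiction.

Hence for each $x\in E$ there is a point $f(x)$ with $\nu_x=\delta_{f(x)}$. Extend $f$ by a constant outside $E$. It is $\mathcal F$-measurable, because $E\cap f^{-1}(B)=E\cap\{x:\nu_x(B)=1\}$ for every Borel set $B$. Finally, (3) gives $\mathbb P(Y=f(X))=1$. □

This completes the proof of the main theorem. The remaining proofs concern Sections 3.2 and 3.3.

**Proof of Proposition 5.** Write $\Phi=K_\varepsilon(\nu,\cdot)$. Steps 1 and 2 are standard convex analysis. Step 3 follows the conditioning and martingale arguments of Borgonovo et al. (2024).

*Step 1: $\Phi$ is convex and lower semicontinuous.* The functional $\mathcal K(\pi)=\sup_m\int\min(\mathsf k,m)\,\mathrm d\pi$ is affine and lower semicontinuous. On a Polish space, $\mathrm{KL}$ is jointly convex and jointly weakly lower semicontinuous (Dupuis and Ellis 1997, Lemma 1.4.3). The map $\rho\mapsto\nu\times\rho$ is affine and continuous. Mixing plans therefore shows that $\Phi$ is convex.

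Now let $\rho_n\to\rho$ with $\Phi(\rho_n)\le c<\infty$. Choose plans in $\Pi(\nu,\rho_n)$ whose objective in (2) is at most $c+1/n$. Their marginals are tight, so by Prokhorov's theorem a subsequence converges to a plan in $\Pi(\nu,\rho)$. Its objective is at most $c$, whence $\Phi(\rho)\le c$. In particular, $\Phi$ is Borel and $x\mapsto\Phi(\nu_x)$ is $\mathcal F$-measurable.

*Step 2: there are $\psi_1,\psi_2,\ldots\in\mathrm C_b(\mathsf Y)$ with $\Phi(\rho)=\sup_j\int\psi_j\,\mathrm d\rho$ for all $\rho$.* A convex lower semicontinuous function from a locally convex space to $[0,+\infty]$ is the supremum of its continuous affine minorants (Ekeland and Temam 1976, Chapter I, Proposition 3.1). Apply this to the finite signed measures in duality with $\mathrm C_b(\mathsf Y)$, extending $\Phi$ by $+\infty$ outside the closed convex set $\mathscr P(\mathsf Y)$. On $\mathscr P(\mathsf Y)$, each minorant has the form $\rho\mapsto\int\psi\,\mathrm d\rho$ with $\psi\in\mathrm C_b(\mathsf Y)$.

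For each rational $q$, the corresponding open sets $\{\rho:\int\psi\,\mathrm d\rho>q\}$ cover $\{\Phi>q\}$. Countably many of them suffice, since $\mathscr P(\mathsf Y)$ is second countable. Collecting these functions over all $q$ gives the sequence.

*Step 3: conditioning.* By Step 2 and (3),

$$\xi^{K_\varepsilon}(Y,X|\mathcal F)=\mathbb E[Z_{\mathcal F}],\qquad Z_{\mathcal F}=\sup_j\mathbb E[\psi_j(Y)\,|\,X^{-1}\mathcal F]\ge0. \tag{9}$$

If $\mathcal F'\subset\mathcal F$, the tower property gives $Z_{\mathcal F'}\le\mathbb E[Z_{\mathcal F}|X^{-1}\mathcal F']$. This proves item 1.

Formula (9) involves $(X,\mathcal F)$ only through $X^{-1}\mathcal F$, up to null sets. Since $\sigma(g(X))=X^{-1}\sigma(g)$, the first assertion of item 2 follows. Suppose $g$ is injective on a Borel set $A$ with $\mu(A)=1$. For Borel $B$, the set $g(A\cap B)$ is Borel, being an injective Borel image of a Borel subset of a Polish space (Kechris 1995, Corollary 15.2). The events $\{X\in B\}$ and $\{g(X)\in g(A\cap B)\}$ agree on $\{X\in A\}$. Thus $\sigma(X)$ and $\sigma(g(X))$ agree up to null sets, and equality holds.

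For item 3, martingale convergence applied to each $\psi_j(Y)$ gives $\liminf_nZ_{\mathcal F_n}\ge Z_{\mathcal F}$ almost surely. Fatou's lemma and item 1 conclude. □

**Proof of Corollary 6.** The continuous function $e\mapsto\mathbb E|\langle Y-Y',e\rangle|$ vanishes only if $\langle\cdot,e\rangle$ is constant on $\operatorname{supp}\nu$, that is, only if $e\perp L$. The unit sphere of $L$ is nonempty and compact, so $\gamma>0$.

For $\mu$-a.e. $x$, the law $\nu_x$ has a finite second moment and is concentrated on $\operatorname{supp}\nu$. In Lemma 2 with $\rho=\nu_x$, we then have $\Delta=2\langle U-U',V-V'\rangle$ and $V-V'\in L$ almost surely. By independence and the convexity of the norm,

$$\mathbb E|\Delta|\ge2\gamma\,\mathbb E\|V-V'\|\ge2\gamma\,\mathbb E\|V-\mathbb EV\|.$$

Let $R$ be the left-hand side of (6). Integrating (4) with respect to $\mu$ gives

$$\frac{\gamma R}{2}\le\frac\eta t+\varepsilon t\qquad\text{for all }t\in(0,1].$$

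If $\eta=0$, let $t\downarrow0$. If $0<\eta<\varepsilon$, take $t=\sqrt{\eta/\varepsilon}$. Otherwise take $t=1$ and use $\varepsilon\le\sqrt{\varepsilon\eta}$. In each case $\gamma R/2\le\eta+2\sqrt{\varepsilon\eta}$. □

## B. Counterexamples Without Finiteness or Continuity

In both examples $\mathcal F=\mathscr B(\mathbb R)$ and $Y$ is not a function of $X$. Nevertheless, $\xi^{K_\varepsilon}(Y,X)=\mathbb M^K[Y]$ for every $\varepsilon\ge0$.

**Example 7.** Let $\mathsf k(y,z)=(y-z)^2$, let $X$ be standard Cauchy, and let $Y$ be $X$ plus an independent fair sign. Each $\nu_x$ has bounded support, while $\nu$ has infinite second moment. Every plan in $\Pi(\nu,\nu_x)$ therefore has infinite cost, and all terms in (5) are infinite.

**Example 8.** Let $\mathsf k(y,z)=\mathbb 1_{\{y\ne z\}}$, which is lower semicontinuous. Let $Y$ be uniform on $[-1,1]$ and $X=|Y|$. (Bect and Zhu (2026, Section 3.2.2) use the same two-point conditional laws for a different purpose.) A plan in $\Pi(\nu,\nu_x)$ gives the diagonal mass at most $\nu(\{-x,x\})=0$. Hence all terms in (8), and therefore in (5), equal one.
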